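# A Short Proof of Feasibility and Forward Invariance for Predicted-Flow Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Predicted-flow control barrier functions (P-CBFs) certify the safety of a planned trajectory. Safari and Hoagg showed that a planning-time shift makes the P-CBF constraints feasible under input limits, and that these constraints, followed by a backup control when the horizon is exhausted, keep the plan safe. Their proof uses a sensitivity theorem from nonlinear programming, the variational equations of the flow, and comparison systems. This article gives a proof that uses none of these. Feasibility holds because no barrier function decreases while the plan is executed. Forward invariance holds because no barrier function can decrease while it is negative. Two elementary lemmas, both proved here, make these observations rigorous. As in the original proof, the data and the predicted flow are continuously differentiable, the constraints are imposed along the whole closed-loop solution, and existence of that solution is assumed. Neither convexity of the input sets nor uniqueness of the solution is needed for these two results.

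**INDEX TERMS** Constrained control, control barrier functions, predictive control for nonlinear systems, set invariance.

## I. INTRODUCTION

A robot with limited actuation must avoid states from which a collision cannot be prevented. Control barrier functions (CBFs) express such safety requirements as inequalities on the current input [1]. A CBF design needs two guarantees: some admissible input satisfies the inequalities, and trajectories that obey them stay safe. Input limits make the first guarantee difficult to obtain.

Backup-CBF methods obtain it by predicting the motion under a fixed backup controller [2], [3]. However, that prediction is not optimized for performance. Other methods place a barrier function on a nominal or adjustable trajectory [4], [5], but do not guarantee feasibility under input limits.

Safari and Hoagg [6] combine an adjustable plan with guaranteed feasibility. They append to the state a plan parameter $\theta$ and a planning-time shift $\gamma$, and they certify the predicted flow on the window $[\gamma,T]$. Their main result has two parts. The barrier constraints are feasible at every certified state with $\gamma<T$ [6, Theorem 3], and the set of certified states is forward invariant [6, Theorem 4].

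The proof in [6] computes the directional derivative of a minimum over the moving window. This computation requires a Lipschitz estimate by cases, Lagrange multipliers, and a theorem of Gauvin and Dubeau [7]. The derivative is then evaluated with the variational equations of the flow. Invariance is deduced from four comparison systems and a separate result for the backup phase. A sequel on windows of fixed length [8] also relies on [7], variational equations, and comparison systems. Invariance results of Nagumo type are available for infinitely many constraints [9], but they require a Lipschitz closed loop and a constraint qualification, which [6] does not assume.

This article proves both parts without computing the derivative. Only its sign matters, and the sign can be read along any curve with the correct tangent. Along the plan itself, the prediction is fixed and the window shrinks, so the minimum cannot decrease. Rescaling the window to $[0,1]$ reduces the required regularity to one short lemma. A last-zero argument then treats the planning and backup phases together.

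The ingredients have precedents. Following the remainder of a plan is the recursive-feasibility idea of model predictive control [10], and its infinitesimal form underlies feasibility of backup CBFs [3], [11]. The feasible input used here is that of [6]. Monotonicity along the plan appears in the proof of [6, Proposition 8], although it is not used there to prove feasibility. Lemma 1 is a form of Danskin's theorem [12], and the rescaling is customary in optimal control with free final time. The last-zero argument is standard for barrier functions; see [11], [13], [14] for related results. The contribution is the short proof obtained by combining these ideas.

Section II proves the two lemmas, and Section III recalls the setting of [6]. Section IV proves feasibility and forward invariance and applies them to the optimal control. Section V recovers the derivative formula used for implementation, on which the main results do not depend.

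## II. DIRECTIONAL DERIVATIVES

Let $\mathcal D\subseteq\mathbb R^N$ be open. The directional derivative of $\mu\colon\mathcal D\to\mathbb R$ at $y$ along $\nu$ is

$$
D_\nu\mu(y)\triangleq\lim_{s\downarrow0}\frac{\mu(y+s\nu)-\mu(y)}{s}. \tag{1}
$$

For a minimum of smooth functions, the ray in (1) can be replaced by any curve tangent to it.

**Lemma 1.** Let $G\colon[0,1]\times\mathcal D\to\mathbb R$ and $\partial G/\partial y$ be continuous, and define $\mu(y)\triangleq\min_{r\in[0,1]}G(r,y)$. Then:

*(a)* $\mu$ is locally Lipschitz.

*(b)* For all $y\in\mathcal D$ and $\nu\in\mathbb R^N$, $D_\nu\mu(y)$ exists, and it is concave in $\nu$.

*(c)* If $c(0)=y$ and $c(s)=y+s\nu+o(s)$ as $s\downarrow0$, then the right derivative of $\mu\circ c$ at $0$ is $D_\nu\mu(y)$.

*Proof:* Continuous functions $p_1,p_2$ on $[0,1]$ satisfy

$$
|\min p_1-\min p_2|\le\max|p_1-p_2|. \tag{2}
$$

Let $B\subset\mathcal D$ be a closed ball centered at $y$. On $[0,1]\times B$, the derivative $\partial G/\partial y$ is bounded, so (2) gives *(a)*. It is also uniformly continuous there, so

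$$
G(r,c(s))=G(r,y)+s\frac{\partial G}{\partial y}(r,y)\nu+o(s)
$$

uniformly in $r$. Hence, (2) gives $[\mu(c(s))-\mu(y)]/s=q_s(\nu)+o(1)$, where

$$
q_s(\nu)\triangleq\min_{r\in[0,1]}\left[\frac{G(r,y)-\mu(y)}{s}+\frac{\partial G}{\partial y}(r,y)\nu\right]. \tag{3}
$$

The numerator in (3) is nonnegative, so $q_s(\nu)$ does not decrease as $s\downarrow0$. The numerator vanishes for some $r$, so $q_s(\nu)$ is bounded above. Thus, $q_s(\nu)$ has a finite limit, which does not depend on $c$. Taking $c(s)=y+s\nu$ identifies the limit as $D_\nu\mu(y)$. The limit is concave in $\nu$ because each $q_s$ is a minimum of affine functions. ∎

The second lemma takes the place of a comparison theorem.

**Lemma 2.** Let $w\colon[0,t_{\rm f})\to\mathbb R$ be locally absolutely continuous with $w(0)\ge0$. If $\dot w(t)\ge0$ for almost all $t$ at which $w(t)<0$, then $w\ge0$ on $[0,t_{\rm f})$.

*Proof:* Suppose $w(t_1)<0$, and let $t_0$ be the last zero of $w$ before $t_1$. Then $w<0$ on $(t_0,t_1]$, so $w(t_1)=\int_{t_0}^{t_1}\dot w(t)\,{\rm d}t\ge0$, a contradiction. ∎

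## III. PROBLEM FORMULATION

### A. PREDICTED FLOW

The plant is

$$
\dot x=F(x,u)\triangleq f(x)+g(x)u, \tag{4}
$$

where $x\in\mathbb R^n$, the functions $f$ and $g$ are continuously differentiable, and $\mathcal U\subseteq\mathbb R^m$ is the set of admissible inputs. Let $h_{\rm s},h_{\rm b}\colon\mathbb R^n\to\mathbb R$ and $k\colon\mathbb R^d\to\mathbb R$ be continuously differentiable. The safe set $\mathcal C_{\rm s}\triangleq\{h_{\rm s}\ge0\}$ contains the backup set $\mathcal C_{\rm b}\triangleq\{h_{\rm b}\ge0\}$.

Fix $T>0$. The plan $u_{\rm p}\colon[0,T]\times\mathbb R^d\to\mathbb R^m$ is continuous, is continuously differentiable in $\theta$, and satisfies $u_{\rm p}(\tau;\theta)\in\mathcal U$ whenever $k(\theta)\ge0$. To work on open sets, we hold $u_{\rm p}$ constant in $\tau$ for $\tau\le0$ and for $\tau\ge T$. For $\bar x=(x,\theta,\gamma)\in\mathbb R^n\times\mathbb R^d\times\mathbb R$, the predicted flow $\varphi(\cdot;\bar x)$ is the unique maximal solution of

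$$
\frac{\partial\varphi}{\partial\tau}(\tau;\bar x)=F\big(\varphi(\tau;\bar x),u_{\rm p}(\tau;\theta)\big),\qquad\varphi(\gamma;\bar x)=x. \tag{5}
$$

As in [6], we take $\varphi(\cdot;\bar x)$ to exist on $[\gamma,T]$ whenever $\gamma\in[0,T]$, and we take $\varphi$ to be continuously differentiable in $(\tau,\bar x)$. The latter property is used throughout [6]. It follows from the classical theorem on dependence on initial data and parameters whenever $\partial u_{\rm p}/\partial\theta$ is jointly continuous [15, Ch. V, Theorem 3.1], as it is for the spline plans of [6].

The domain of $\varphi$ is open. Hence, the set $\mathcal D$ of all $\bar x$ for which $\varphi(T;\bar x)$ is defined is an open set containing $\mathbb R^n\times\mathbb R^d\times[0,T]$.

The augmented state is driven by the input $\bar u=(u,\omega,z)$ according to

$$
\dot{\bar x}=\bar F(\bar x,\bar u)\triangleq\big(F(x,u),\,\omega,\,z\big). \tag{6}
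$$

The admissible inputs form the set $\mathcal U\times\Omega\times\mathcal Z$, where $0\in\Omega\subseteq\mathbb R^d$ and $1\in\mathcal Z\subseteq\mathbb R$. A *solution* is a locally absolutely continuous function $\bar x\colon[0,t_{\rm f})\to\mathcal D$, with $0<t_{\rm f}\le\infty$, that satisfies (6) almost everywhere.

### B. BARRIER FUNCTIONS AND CONSTRAINTS

The predicted-flow barrier functions of [6] are

$$
\bar\psi_{\rm t}(\bar x)\triangleq h_{\rm b}(\varphi(T;\bar x)),\qquad
\bar\psi_{\rm m}(\bar x)\triangleq\min_{\tau\in[\gamma,T]}h_{\rm s}(\varphi(\tau;\bar x)). \tag{7}
$$

The substitution $\tau=\gamma+r(T-\gamma)$ removes the moving endpoint and gives

$$
\bar\psi_{\rm m}(\bar x)=\min_{r\in[0,1]}G(r,\bar x),\qquad
G(r,\bar x)\triangleq h_{\rm s}\big(\varphi(\gamma+r(T-\gamma);\bar x)\big). \tag{8}
$$

We use (8) to define $\bar\psi_{\rm m}$ on all of $\mathcal D$. Next, let

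$$
b_1(\bar x)\triangleq\gamma,\qquad b_2(\bar x)\triangleq k(\theta),\qquad b_3\triangleq\bar\psi_{\rm t},\qquad b_4\triangleq\bar\psi_{\rm m}.
$$

Lemma 1 applies to $b_4$ by (8). It applies to $b_1,b_2,b_3$ because they are continuously differentiable. The set of certified states is

$$
\bar\Psi\triangleq\{\bar x\in\mathcal D\colon\gamma\le T,\ b_1(\bar x)\ge0,\ldots,b_4(\bar x)\ge0\}. \tag{9}
$$

Let $\alpha_1,\ldots,\alpha_4\colon\mathbb R\to\mathbb R$ satisfy $\alpha_i(0)=0$ and $s\alpha_i(s)\ge0$ for all $s$. The extended class-$\mathcal K$ functions $\alpha_\gamma,\alpha_\theta,\alpha_{\rm b},\alpha_{\rm m}$ of [6] are a special case. For $\gamma<T$, the *planning constraints* on $\bar u$ are

$$
D_{\bar F(\bar x,\bar u)}b_i(\bar x)+\alpha_i(b_i(\bar x))\ge0,\qquad i=1,\ldots,4. \tag{10}
$$

Let $\bar K(\bar x)$ be the set of all $\bar u\in\mathcal U\times\Omega\times\mathcal Z$ that satisfy (10). For $i\le3$, the derivative in (10) is a Lie derivative, so $\bar K$ is the constraint set of [6]. For $\gamma\ge T$, the *backup constraints* are

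$$
\omega=0,\qquad z=0,\qquad h_{\rm b}'(x)F(x,u)+\alpha_3(h_{\rm b}(x))\ge0. \tag{11}
$$

The following assumption is taken from [6].

**Assumption 1.** For each $x\in\mathcal C_{\rm b}$, some $u\in\mathcal U$ satisfies the inequality in (11) strictly.

Under Assumption 1, there is a map $u_{\rm b}\colon\mathcal C_{\rm b}\to\mathcal U$ such that $\bar u_{\rm b}(\bar x)\triangleq(u_{\rm b}(x),0,0)$ satisfies (11). A minimum-norm choice is made in [6], but any choice serves here.

## IV. SAFE OPTIMAL FLOW CONTROL

### A. FEASIBILITY

The input that executes the current plan is

$$
\bar u_{\rm p}(\bar x)\triangleq\big(u_{\rm p}(\gamma;\theta),\,0,\,1\big). \tag{12}
$$

The first main result, which contains [6, Theorem 3], shows that this input satisfies the planning constraints on $\bar\Psi$.

**Theorem 1.** Let $\bar x\in\mathcal D$ with $\gamma<T$. Then $D_{\bar F(\bar x,\bar u_{\rm p}(\bar x))}b_i(\bar x)\ge0$ for $i=1,\ldots,4$. If also $\bar x\in\bar\Psi$, then $\bar u_{\rm p}(\bar x)\in\bar K(\bar x)$, so $\bar K(\bar x)$ is nonempty.

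*Proof:* For $s\in[0,T-\gamma]$, define

$$
c(s)\triangleq\big(\varphi(\gamma+s;\bar x),\,\theta,\,\gamma+s\big).
$$

Then $c(0)=\bar x$, and (5) gives $c'(0)=\bar F(\bar x,\bar u_{\rm p}(\bar x))$. The functions $\varphi(\cdot;c(s))$ and $\varphi(\cdot;\bar x)$ solve the same differential equation and agree at $\tau=\gamma+s$, so they coincide.

Thus, along $c$, the function $b_1$ increases, $b_2$ and $b_3$ are constant, and

$$
b_4(c(s))=\min_{\tau\in[\gamma+s,T]}h_{\rm s}(\varphi(\tau;\bar x))
$$

is nondecreasing because the interval shrinks. Lemma 1*(c)* gives the first assertion.

If $\bar x\in\bar\Psi$, then each $\alpha_i(b_i(\bar x))$ is nonnegative, so $\bar u_{\rm p}(\bar x)$ satisfies (10). This input is admissible because $k(\theta)\ge0$, $0\in\Omega$, and $1\in\mathcal Z$. ∎

### B. FORWARD INVARIANCE

The second main result contains [6, Theorem 4]. Its proof does not need to locate the time at which the backup control takes over.

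**Theorem 2.** Let $\bar x$ be a solution of (6) with $\bar x(0)\in\bar\Psi$. Assume that, for almost all $t$, the input satisfies (10) if $\gamma(t)<T$ and (11) if $\gamma(t)\ge T$. Then $\bar x(t)\in\bar\Psi$ for all $t\in[0,t_{\rm f})$.

In particular, under Assumption 1, $\bar\Psi$ is forward invariant for every feedback $\bar u_{\rm fi}$ with domain $\bar\Psi$ such that $\bar u_{\rm fi}(\bar x)\in\bar K(\bar x)$ for $\gamma<T$ and $\bar u_{\rm fi}(\bar x)=\bar u_{\rm b}(\bar x)$ for $\gamma=T$.

*Proof:* Since $\dot\gamma=0$ almost everywhere on $\{t\colon\gamma(t)>T\}$, Lemma 2 applied to $T-\gamma$ gives $\gamma\le T$.

Let $w_i(t)\triangleq b_i(\bar x(t))$. By Lemma 1, $w_i$ is locally absolutely continuous, and $\dot w_i=D_{\bar F(\bar x,\bar u)}b_i(\bar x)$ almost everywhere. Hence, at almost all times with $\gamma<T$, (10) gives

$$
\dot w_i\ge-\alpha_i(w_i) \tag{13}
$$

for $i=1,\ldots,4$. At almost all times with $\gamma=T$, the velocity is $(F(x,u),0,0)$. Since $b_3(\cdot,\theta,T)=h_{\rm b}$, it follows that $\dot w_1=\dot w_2=0$, and (11) gives (13) for $i=3$.

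The right side of (13) is nonnegative when $w_i<0$. Thus, Lemma 2 gives $w_1,w_2,w_3\ge0$.

At any time with $\gamma=T$, the inequality $w_3\ge0$ says that $x\in\mathcal C_{\rm b}\subseteq\mathcal C_{\rm s}$, so $w_4=h_{\rm s}(x)\ge0$. Therefore, $w_4$ can be negative only at times with $\gamma<T$, where (13) holds almost everywhere. Lemma 2 gives $w_4\ge0$, so $\bar x(t)\in\bar\Psi$.

The last assertion follows because $\bar u_{\rm fi}$ satisfies (10) or (11), as appropriate, at every point of its domain. ∎

**Remark 1.** The proof also covers continuous trajectories whose right derivative exists and satisfies (6) outside a countable set. Lemma 1*(c)* uses only right derivatives. In Lemma 2, the integral is replaced by the fact that a continuous function is nondecreasing if its right derivative is nonnegative outside a countable set. As in [6], existence of closed-loop solutions is assumed and not proved.

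**Remark 2.** The last assertion of Theorem 2 is the statement made in [6]. Because that feedback has no values outside $\bar\Psi$, the substance lies in the first assertion, which does not confine the solution to $\bar\Psi$ in advance. The proof in [6] likewise applies the constraints along the whole solution.

Under Assumption 1, every such feedback extends to a neighborhood of $\bar\Psi$ so that the first assertion applies. As in [11], replace each $\alpha_i$ by zero on $(-\infty,0)$, which changes nothing on $\bar\Psi$. Outside $\bar\Psi$, use $\bar u_{\rm p}$ if $\gamma<T$; it satisfies (10) by Theorem 1. If $\gamma\ge T$, use any input that satisfies (11). One exists for all $x$ near $\mathcal C_{\rm b}$, because the inequality $h_{\rm b}'(x)F(x,u)>0$ at a zero of $h_{\rm b}$ persists nearby. By Theorem 2, solutions that start in $\bar\Psi$ never use the added values.

The extension cannot be arbitrary, as the familiar cubic barrier function shows (cf. [14]).

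**Example 1.** Let $\dot x=u$, $\mathcal U=\Omega=\mathcal Z=\mathbb R$, $u_{\rm p}=0$, $h_{\rm s}=1$, $h_{\rm b}(x)=x$, and $k(\theta)=\theta^3$. For $\gamma<T$, set $u=z=0$, with $\omega=0$ if $\theta>0$ and $\omega=-1$ if $\theta\le0$. At points of $\bar\Psi$, all four derivatives in (10) vanish, so this input belongs to $\bar K(\bar x)$. However, the unique solution from $(1,0,0)\in\bar\Psi$ has $\theta(t)=-t$ and leaves $\bar\Psi$. Thus, Theorem 2 would be false if the input were unrestricted outside $\bar\Psi$. ▲

### C. OPTIMIZATION-BASED CONTROL

For $\bar x\in\bar\Psi$ with $\gamma<T$, let $\bar{\mathcal J}(\cdot;\bar x)$ be a quadratic function of $\bar u$ with positive-definite Hessian, such as the cost in [6]. The safe optimal flow control $\bar u_*(\bar x)$ is the minimizer of $\bar{\mathcal J}(\cdot;\bar x)$ over $\bar K(\bar x)$ if $\gamma<T$, and it is $\bar u_{\rm b}(\bar x)$ if $\gamma=T$. The two theorems yield the safety guarantee [6, Corollary 3].

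**Corollary 1.** Let Assumption 1 hold, and let $\mathcal U$, $\Omega$, and $\mathcal Z$ be convex. For each $\bar x\in\bar\Psi$ with $\gamma<T$, there is at most one minimizer, and there is exactly one if these three sets are closed. Whenever $\bar u_*$ is defined on $\bar\Psi$, it makes $\bar\Psi$ forward invariant.

*Proof:* The map $\bar F(\bar x,\cdot)$ is affine. By Lemma 1*(b)*, the left side of (10) is therefore a finite concave function of $\bar u\in\mathbb R^{m+d+1}$, and hence it is continuous. Thus, $\bar K(\bar x)$ is convex, and it is closed if the input sets are closed. It is nonempty by Theorem 1. Strict convexity of the cost gives uniqueness, and coercivity gives existence on a closed set. Theorem 2 gives forward invariance. ∎

Closedness serves only to show that the minimum is attained, which the definition of $\bar u_*$ in [6] requires.

## V. QP IMPLEMENTATION

To compute $\bar u_*$, one needs an explicit form of the fourth constraint in (10). The formula in [6, Proposition 9] follows from (3) and (8) without multipliers, as the appendix shows.

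**Proposition 1.** Let $\bar x\in\mathcal D$ with $\gamma<T$, and let $\mathcal T$ be the set of minimizers $\tau$ in (7). For all $\nu=(\nu_x,\nu_\theta,\nu_\gamma)$,

$$
D_\nu\bar\psi_{\rm m}(\bar x)=\min_{\tau\in\mathcal T}h_{\rm s}'(\varphi(\tau;\bar x))\left[\frac{\partial\varphi}{\partial\bar x}(\tau;\bar x)\nu+\mathbf 1_{\{\tau=\gamma\}}\frac{\partial\varphi}{\partial\tau}(\tau;\bar x)\nu_\gamma\right]. \tag{14}
$$

Thus, the fourth constraint consists of one affine inequality in $\bar u$ for each $\tau\in\mathcal T$. For polyhedral input sets, the optimization is a quadratic program (QP), which is semi-infinite if $\mathcal T$ is infinite.

## VI. CONCLUDING REMARKS

This article derived the feasibility and forward-invariance theorems of [6] from two elementary lemmas. Executing the plan leaves the prediction unchanged and shortens the window, which gives feasibility. A barrier function that cannot decrease while negative never becomes negative, which gives invariance along solutions that obey the constraints. The proofs of the two theorems use only the signs of the functions $\alpha_i$, and they require neither convex input sets nor unique closed-loop solutions. Existence of solutions under the possibly discontinuous optimal feedback is a separate question and is not addressed here.

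## APPENDIX

*Proof of Proposition 1:* With $G$ as in (8), let $\beta(r)\triangleq\frac{\partial G}{\partial\bar x}(r,\bar x)\nu$, and let $R$ be the set of minimizers of $G(\cdot,\bar x)$. By (3), $q_s(\nu)\le\min_R\beta$. If $r_s$ attains the minimum in (3), then $\beta(r_s)\le q_s(\nu)$ and

$$
0\le G(r_s,\bar x)-\bar\psi_{\rm m}(\bar x)=s\,[q_s(\nu)-\beta(r_s)]\le2s\max|\beta|.
$$

Hence, any cluster point $r_*$ of $r_s$ as $s\downarrow0$ lies in $R$ and satisfies $\beta(r_*)\le\lim_{s\downarrow0}q_s(\nu)$. Therefore, $D_\nu\bar\psi_{\rm m}(\bar x)=\min_R\beta$.

With $\tau=\gamma+r(T-\gamma)$, the chain rule gives

$$
\beta(r)=h_{\rm s}'(\varphi(\tau;\bar x))\left[\frac{\partial\varphi}{\partial\bar x}(\tau;\bar x)\nu+(1-r)\frac{\partial\varphi}{\partial\tau}(\tau;\bar x)\nu_\gamma\right].
$$

The factor $1-r$ equals $1$ at $\tau=\gamma$ and $0$ at $\tau=T$. At an interior minimizer, $h_{\rm s}'(\varphi)\,\partial\varphi/\partial\tau=0$. Thus, on $R$, the factor can be replaced by $\mathbf 1_{\{\tau=\gamma\}}$, which gives (14). ∎
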